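# Optimal SQ Bounds for Smoothed Agnostic Learning of Boolean Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the Statistical Query (SQ) complexity of agnostically learning halfspaces on the uniform cube $\{\pm1\}^n$ when the benchmark is smoothed by bit flips of rate $\sigma\le 0.499$. For small excess error $\varepsilon$, the governing parameter is $D\asymp\min\{n,\log(1+\sigma/\varepsilon^2)/\sigma\}$. For all $s$ with $D\log(en/D)\lesssim s\le n/32$, the largest tolerance at which $2^s$ queries suffice is $(s/n)^{\Theta(D)}$. Sinen (2026) proved the lower bound for $s\asymp\sqrt n$ and $D\le n^{1/2-\Omega(1)}$.

We also show that $L^1$ polynomial regression succeeds with degree $O(D)$ under every product marginal, which closes the logarithmic gap left open in that work. Without smoothing, this lowers the time for agnostically learning Boolean halfspaces from $n^{O(\log(1/\varepsilon)/\varepsilon^2)}$ to $n^{O(1/\varepsilon^2)}$.

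## 1 Introduction

An agnostic learner [Hau92, KSS94] sees examples with arbitrary labels and has to predict almost as well as the best member of a given class. This is expensive even for halfspaces under simple marginals. Smoothed agnostic learning [CKKMS24] lowers the cost by evaluating the competing classifier on a randomly perturbed input. On the hypercube, Kou and Meka [KM25] take the perturbation to be independent bit flips.

**Definition 1.1 (Smoothed agnostic learning).** Let $\sigma\in[0,1/2)$, and let $Z\in\{\pm1\}^n$ have independent coordinates, each equal to $-1$ with probability $\sigma$. For a class $\mathcal C$ and a distribution $\mathcal D$ of $(X,Y)\in\{\pm1\}^n\times\{\pm1\}$, put
$$\mathrm{opt}_\sigma=\min_{f\in\mathcal C}\Pr[f(X\odot Z)\ne Y],$$
where $\odot$ is the coordinatewise product. A learner has *excess error $\varepsilon$* if it outputs $h:\{\pm1\}^n\to\{\pm1\}$ with $\mathrm{err}(h):=\Pr[h(X)\neq Y]\le\mathrm{opt}_\sigma+\varepsilon$. Unless stated otherwise, the required success probability is $2/3$.

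**Boolean Halfspaces.** Throughout, $\mathcal C$ consists of the functions $\mathrm{sign}(w\cdot x-\theta)$, with $\mathrm{sign}(0)=1$. The choice $w=(1,\dots,1)$ and $\theta=0$ gives $\mathrm{Maj}_n$.

**SQ Lower Bounds.** In the model of Kearns [Kea98], the learner accesses $\mathcal D$ only through approximate expectations.

**Definition 1.2 (STAT oracle).** A query of tolerance $\tau$ is a function $q:\{\pm1\}^n\times\{\pm1\}\to[-1,1]$. The oracle may answer with any number within $\tau$ of $\mathbb E_{\mathcal D}[q]$. SQ algorithms may be adaptive and randomized.

Set $\rho=1-2\sigma$ and
$$\Lambda=\frac{\log(1+\sigma/\varepsilon^2)}{\log(1/\rho)},\qquad D=\min\{\Lambda,n\},$$
with the limiting value $\Lambda=1/(2\varepsilon^2)$ at $\sigma=0$. For $\sigma\le0.499$, the denominator is $\Theta(\sigma)$.

Sinen [Sin26] showed that, under the uniform marginal, an SQ learner needs $2^{\Omega(\sqrt n)}$ queries or tolerance $n^{-\Omega(\Lambda)}$, provided that $\sigma\le 0.499$ and $\Lambda\le n^{1/2-\Omega(1)}$. The same paper gives an algorithm with running time $n^{O(\log(1/\varepsilon)/\sigma)}$ and asks whether the gap between the two exponents can be closed. We address this question in a stronger form:

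*What is the correct exponent, and how does the necessary tolerance depend on the number of queries?*

**Our contribution.** We answer both parts, up to absolute constants in the exponent. All three theorems below assume $0<\varepsilon\le10^{-4}\rho$. A condition of this form is needed for the lower bound, since constant hypotheses suffice under the uniform marginal when $\varepsilon\ge\rho$.

**Theorem 1.3 (SQ lower bound).** *There is an absolute constant $c>0$ with the following property. Let $\sigma\in[0,1/2)$ and $\max\{1,D/100\}\le s\le n/32$. Every SQ learner with excess error $\varepsilon$ under the uniform marginal makes more than $2^s$ queries or uses a tolerance smaller than $(s/n)^{cD}$.*

The choice $s=\sqrt n$ recovers the main theorem of [Sin26]. Other choices go further.

- For fixed $\eta\in(0,1)$, large $n$ and $\Lambda\le n^{1-\eta}$, a learner needs $2^{n^{1-\eta}}$ queries or tolerance $n^{-\Omega(\eta\Lambda)}$.
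- With no restriction on $\Lambda$, a learner needs $2^{\Omega(n)}$ queries or tolerance $2^{-\Omega(D)}$.
- Taking $s=\sqrt{nD}/32$, the number of queries or the inverse tolerance is $(en/D)^{\Omega(D)}$.

The exponent $D$ is optimal, because the upper bound can be lowered to meet it.

**Theorem 1.4 (Optimal degree).** *There is an absolute constant $C$ with the following property. For every product distribution $\mu$ on $\{\pm1\}^n$, halfspace $f$, rate $\sigma\in[0,1/2)$ and integer $d\ge1$, some polynomial $p$ of degree at most $13d$ satisfies*
$$\mathbb E_{X\sim\mu}\big|\mathbb E_Z f(X\odot Z)-p(X)\big|\le C\rho^{d/2}/\sqrt d .$$
*Consequently, under any product marginal, $L^1$ polynomial regression achieves excess error $\varepsilon$ with probability $1-\delta$, using $\mathrm{poly}\big((en/D)^D,1/\varepsilon,\log(1/\delta)\big)$ time and samples.*

The dependence on $s$ in Theorem 1.3 is optimal as well.

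**Theorem 1.5 (Matching trade-off).** *There is an absolute constant $C$ with the following property. Let $\sigma\in[0,0.499]$ and $CD\log(en/D)\le s\le n/32$. Under the uniform marginal, excess error $\varepsilon$ is achievable with at most $2^s$ non-adaptive queries of tolerance $(s/n)^{CD}$.*

Theorem 1.5 concerns queries and tolerance only, and makes no claim about running time.

**Remark 1.6.** One of our lemmas also shows that $O(1/\varepsilon^2)$-wise independence $\varepsilon$-fools all halfspaces on the uniform cube (Proposition B.5). This removes the factor $\log^2(1/\varepsilon)$ from the theorem of [DGJSV10].

## 2 Related Work

The link between $L^1$ approximation and SQ hardness of agnostic learning was established in [DFTWW15] for the cube and in [DKPZ21] for Gaussian marginals. Diakonikolas and Kane [DK26a] proved SQ lower bounds for the smoothed Gaussian problem.

Our starting point is [Sin26]. We take three ideas from it: the sine kernel in its tangent parametrization, the matching of its Fourier signs with those of majority, and the planting of a witness by sign flips. We replace its Laguerre integration by interpolation. In place of its pairwise correlation bounds, we use hypercontractivity in the planted sign vector. That method is due to Feldman, Perkins and Vempala [FPV18], who obtained lower bounds of the same shape for planted satisfiability.

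**Earlier upper bounds.** Without smoothing, degree $O(1/\varepsilon^4)$ suffices for the uniform distribution [KKMS08] and for product distributions [BOW10]. The noise-operator construction of Feldman, Kothari and Vondrák [FKV20], combined with Peres's theorem, gives $O(\log(1/\varepsilon)/\varepsilon^2)$ on the uniform cube. See [PSW26] for its Gaussian counterpart. Together with [Sin26], the best exponent known to us was therefore
$$O\big(\log(1/\varepsilon)/\max\{\sigma,\varepsilon^2\}\big).$$
Theorem 1.4 improves this by an unbounded factor whenever $\sigma\le\varepsilon^{2-o(1)}$. For Gaussian halfspaces, where the problem is one-dimensional, degree $O(1/\varepsilon^2)$ was already known [DKN10]. The weaker guarantee $\tilde O(\mathrm{opt})+\varepsilon$ has recently been achieved on the cube in polynomial time [DIM26].

**Related techniques.** Splitting a halfspace into a head and a tail goes back to [Ser07, DGJSV10]. Anti-concentrated representations of halfspaces are studied in [DS13, DDFS14]. Our approximation argument follows the classical principle that a gradual spectral cutoff acts locally in space. Diakonikolas and Kane [DK26b] recently applied this principle in Gaussian space through the wave operator. On the cube we implement it with a commutator estimate. The proof of Theorem 1.5 uses Maurey's sampling method.

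## 3 Preliminaries

**Notation.** We write $U_n$ for the uniform measure and $\mathcal P_{\le k}$ for the polynomials of degree at most $k$ on the cube. Norms and inner products of functions refer to $U_n$ unless another measure is specified. Constants hidden in $\lesssim$ and $O(\cdot)$ are absolute.

**Fourier–Walsh Analysis.** Let $\nu$ be a product distribution with variances $v_i=\mathrm{Var}(x_i)>0$. Put $\phi_i=(x_i-\mathbb Ex_i)/\sqrt{v_i}$. The products $\phi_S=\prod_{i\in S}\phi_i$ form an orthonormal basis of $L^2(\nu)$, and $\hat F(S)$ denotes the coefficients of $F$ in this basis. For $\nu=U_n$, these are the parities $\chi_S$.

Let $\partial_iF=\frac12(F|_{x_i=1}-F|_{x_i=-1})$. Then $\partial_i\phi_S=v_i^{-1/2}\phi_{S\setminus\{i\}}$ for $i\in S$, and $\partial_i\phi_S=0$ otherwise.

**Noise operators.** The bit-flip operator is $T_\rho F(x)=\mathbb E F(x\odot Z)$. The smoothed error of a Boolean function $f$ is
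$$\Pr[f(X\odot Z)\ne Y]=\tfrac12\big(1-\mathbb E[Y\,T_\rho f(X)]\big)=\tfrac12\,\mathbb E|Y-T_\rho f(X)|.\tag{1}$$
The resampling operator $\mathsf N_r$ keeps each coordinate with probability $r$ and otherwise redraws it from $\nu$. It satisfies $\mathsf N_r\phi_S=r^{|S|}\phi_S$. Under $U_n$, we have $\mathsf N_\rho=T_\rho$.

**The $L^1$ regression algorithm.** By [KKMS08, Theorem 5 and its proof], for any $\mathcal D$ and $k\ge 1$ one can find, with probability $1-\delta$, a Boolean $h$ with
$$\mathrm{err}(h)\le\tfrac12\min_{p\in\mathcal P_{\le k}}\mathbb E|Y-p(X)|+\tfrac\varepsilon2.\tag{2}$$
The time and sample complexity are polynomial in $\dim\mathcal P_{\le k}$, $1/\varepsilon$ and $\log(1/\delta)$.

## 4 Technical Overview

This section states the intermediate results and explains how they fit together. Appendix A lists the standard facts we use, and Appendix B contains the full proofs.

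### 4.1 Construction of the Interpolation Witness

We need a bounded function that correlates with $T_\rho\mathrm{Maj}_n$, has no low-degree part, and has small Fourier coefficients at every level. Consider
$$P_z(x)=\prod_{k=1}^n(1+\mathrm izx_k)=\sum_S(\mathrm iz)^{|S|}\chi_S(x),\qquad z\in\mathbb R.$$
Its modulus is $(1+z^2)^{n/2}$ at every point of the cube. Its part of degree below $d$ in $x$ also has degree below $d$ in $z$. We can therefore cancel that part of $P_a$ by Lagrange extrapolation from $d$ smaller values of $z$. The modulus grows so quickly in $z$ that the correction is smaller than $P_a$ itself.

**Lemma 4.1 (Witness).** *Let $d\ge1$ be an integer and let $n\ge16d$ be odd. There is an odd function $\psi:\{\pm1\}^n\to[-1,1]$ such that:*

1. *$\hat\psi(S)=0$ for $|S|<d$, and $|\hat\psi(S)|\le2^{-8d}(16d/n)^{|S|/2}$ for all $S$.*
2. *For every $\rho\in(0,1]$, the correlation $\kappa=\langle T_\rho\mathrm{Maj}_n,\psi\rangle$ is at least $\rho^{28d}/(168\sqrt d)$. If $d=1$, then also $\kappa\ge e^{-8}\rho$.*

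### 4.2 Reduction to a Search Problem

For $u\in\{\pm1\}^n$, let $\psi^{(u)}(x)=\psi(u\odot x)$. Let $\mathcal D_u$ have uniform marginal and $\mathbb E[Y\mid X]=\psi^{(u)}(X)$. The expectation of a fixed query under $\mathcal D_u$ is a function of $u$, and the coefficient bounds above force this function to concentrate.

**Lemma 4.2.** *Let $\psi$ be as in Lemma 4.1 and let $d\le s\le n/16$. Every $h$ with $\|h\|_2\le1$ satisfies*
$$\Pr_{u\sim U_n}\big[|\langle h,\psi^{(u)}\rangle|\ge(s/n)^{d/2}\big]\le2^{-6s-6}.$$

**Theorem 4.3.** *In the setting of Lemma 4.2, consider an SQ algorithm that makes at most $2^s$ queries of tolerance at least $(s/n)^{d/2}$ and outputs $h:\{\pm1\}^n\to[-1,1]$. For some $u$ and some valid oracle for $\mathcal D_u$, the probability that $\mathbb E_{\mathcal D_u}[Yh(X)]>0$ is at most $33/64$.*

If $\kappa>2\varepsilon$, a learner with excess error $\varepsilon$ must achieve positive correlation. This condition holds for some $d=\Omega(D)$, which gives Theorem 1.3.

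### 4.3 Proof Sketch of Theorem 1.4

Fix a product measure $\nu$ with positive variances and an integer $d\ge1$. Let $f=\mathrm{sign}(\ell)$, where $\ell(x)=w\cdot x-\theta$ and $|w_1|\ge\dots\ge|w_n|$. The *head* $H$ is the shortest initial segment of $[n]$ with $\sum_{i\in H}v_i\ge d$, or $[n]$ if there is no such segment. Put
$$\lambda^2=\frac1d\sum_{i\notin H}v_iw_i^2 .$$
We always have $\sum_{i\in H}v_i\le2d$. Under $U_n$, we have $|H|\le d$.

**Lemma 4.4 (Anti-concentration).** *If $\lambda>0$, then $\mathbb E_\nu\big[(1+\ell^2/\lambda^2)^{-1}\big]\lesssim d^{-1/2}$.*

No regularity of the weights is assumed. Next, we cut off the spectrum gradually, counting only coordinates outside the head. For $r\in(0,1]$, define
$$c_j=\min\Big\{1,\frac{(j-d)_+}{d}\Big\},\qquad \mathsf Q_H\phi_S=r^{|S|}\big(1-c_{|S\setminus H|}\big)\phi_S .$$

**Lemma 4.5 (Approximation).** *We have $\|\mathsf N_rf-\mathsf Q_Hf\|_{L^1(\nu)}\lesssim r^d/\sqrt d$.*

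Peres's theorem bounds the $L^2$ error by $O(r^dd^{-1/4})$. We show that, before noise is applied to the head, the error is concentrated where $|\ell|\lesssim\lambda$. By Lemma 4.4, that region has measure $O(d^{-1/2})$. The Cauchy–Schwarz inequality then gains a second factor $d^{-1/4}$.

### 4.4 Proof Sketch of Theorem 1.5

We approximate $f$ by a combination of waves $e^{\mathrm i\omega\cdot x}$. By random sampling, the image of each wave under $\mathsf Q_H$ is a combination of polynomials indexed by sparse integer vectors. There are few enough of these polynomials to query them all. The answers determine the correlation of the labels with every smoothed halfspace, and the minimax theorem yields a hypothesis.

## 5 Conclusion and Future Directions

For $\sigma\le0.499$ and $s$ in the range of Theorem 1.5, the optimal tolerance for $2^s$ queries is $(s/n)^{\Theta(D)}$. Polynomial regression attains the exponent $D$, including when $\sigma$ is close to $\varepsilon^2$ and when there is no smoothing.

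We have not optimized the constants in the exponents. Our approximation argument uses both the independence of the coordinates and the linearity of $\ell$. It therefore leaves open the general subexponential marginals of [KM25], as well as logarithm-free bounds for polynomial threshold functions.

## Appendix A: Some Standard Facts

**Fact A.1 (Hypercontractivity [OD14, Chapters 9–10]).** For real $F$ on the uniform cube and $q\ge2$,
$$\|F\|_q^2\le\sum_S(q-1)^{|S|}\hat F(S)^2 .$$

**Fact A.2 ([OD14, Theorem 5.19]).** Let $n=2N+1$ and $b_N=4^{-N}\binom{2N}N$. For $|S|=2j+1$,
$$\widehat{\mathrm{Maj}_n}(S)=(-1)^j\,b_N\binom Nj\Big/\binom{2N}{2j}.$$
We also use the standard estimate $b_N\ge1/\sqrt{2n}$.

**Fact A.3 ([Per04]; [BOW10] for product measures).** Under any product measure, a halfspace $f$ has noise sensitivity $O(\sqrt\delta)$ at resampling rate $\delta$. Taking $\delta=1/d$ gives
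$$\sum_{|S|\ge d}\hat f(S)^2\lesssim d^{-1/2}\qquad(d\ge1).$$

**Fact A.4 (Kolmogorov–Rogozin; see [Ess66]).** Write $\mathcal L(W,\lambda)=\sup_t\Pr[t\le W\le t+\lambda]$. For independent real random variables $W_i$ and $0<\lambda_i\le\lambda$,
$$\mathcal L\Big(\sum_iW_i,\lambda\Big)\lesssim\lambda\Big(\sum_i\lambda_i^2\big(1-\mathcal L(W_i,\lambda_i)\big)\Big)^{-1/2}.$$

**Lemma A.5.** *If $\varepsilon\le\rho/2$, then $\Lambda\ge1$ and*
$$\frac{\rho^{\Lambda/2}}{\sqrt{2\Lambda}}\le\varepsilon\le\frac{\rho^{\Lambda/4}}{\sqrt{2\Lambda}}.$$

*Proof.* The case $\sigma=0$ is immediate. Otherwise, the definition of $\Lambda$ reads
$$\frac1{2\varepsilon^2}=\frac{\rho^{-\Lambda}-1}{1-\rho}.$$
The right side increases with $\Lambda$ and equals $1/\rho$ at $\Lambda=1$, so $\Lambda\ge1$. It is at most $\Lambda\rho^{-\Lambda}$, because $1-\rho^\Lambda\le\Lambda(1-\rho)$. It is at least $\Lambda\rho^{-\Lambda/2}$, because $e^x-1\ge xe^{x/2}$ for $x\geq 0$ and $\log(1/\rho)\ge1-\rho$. ∎

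## Appendix B: Omitted Proofs

### B.1 Proof of Lemma 4.1

Put $a=4\sqrt{d/n}\le1$ and $z_j=ja/(4d)$ for $0\le j<d$. Let $L_0,\dots,L_{d-1}$ be the Lagrange basis polynomials for these nodes. Define
$$\psi=\frac{1}{2(1+a^2)^{n/2}}\,\mathrm{Im}\Big(P_a-\sum_{j=0}^{d-1}L_j(a)P_{z_j}\Big).$$
Only odd levels survive in the imaginary part, so $\psi$ is odd.

*Boundedness.* The nodes are equally spaced, which gives
$$\sum_j|L_j(a)|\le\sum_j\frac{(4d)^{d-1}}{j!\,(d-1-j)!}=\frac{(8d)^{d-1}}{(d-1)!}\le(8e)^d .$$
Also $|P_{z_j}|\le e^{nz_j^2/2}\le e^{d/2}$. The correction therefore has modulus at most $(8e^{3/2})^d\le36^d$. Since $1+t\ge2^t$ on $[0,1]$,
$$|P_a|=(1+a^2)^{n/2}\ge2^{8d}.\tag{3}$$
Hence $|\psi|\le1$.

*Fourier coefficients.* Define $\pi_k$ by $a^k\pi_k=a^k-\sum_jL_j(a)z_j^k$. For $|S|=2j+1$,
$$\hat\psi(S)=\tfrac12(-1)^j(1+a^2)^{-n/2}a^{2j+1}\pi_{2j+1}.\tag{4}$$
Interpolation is exact below degree $d$, so $\pi_k=0$ for $k<d$. With $q_j=z_j/a\in[0,1/4]$, we claim that
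$$\sum_{k\ge0}\pi_ky^k=\frac1{1-y}-\sum_j\frac{L_j(a)}{1-q_jy}=\frac{y^d}{1-y}\prod_j\frac{1-q_j}{1-q_jy}.$$
To check the second equality, use the common denominator $(1-y)\prod_j(1-q_jy)$. The numerator has degree at most $d$ and vanishes to order $d$ at zero, so it is a multiple of $y^d$. Evaluating at $y=1$ identifies the multiple.

It follows that $\pi_k=\Pr[d+G\le k]$, where $G$ is a sum of independent geometric variables on $\{0,1,\dots\}$ with ratios $q_j$. In particular $0\le\pi_k\le1$, and (3) and (4) prove part 1. Since $\mathbb EG\le d/3$, Markov's inequality also gives $\pi_k\ge2/3$ for $k\ge2d$.

*Correlation.* Write $n=2N+1$, and let $J$ be binomial with $N$ trials and success probability $a^2/(1+a^2)$. Combining (4), Fact A.2 and $\binom n{2j+1}=\frac n{2j+1}\binom{2N}{2j}$ gives
$$\kappa=\frac{n\,b_N\,a}{2\sqrt{1+a^2}}\;\mathbb E\left[\frac{\rho^{2J+1}\pi_{2J+1}}{2J+1}\right].$$
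The prefactor is at least $\sqrt d$, and the quantity inside the expectation is nonnegative.

As $n\ge17$, we have $3d\le\mathbb EJ\le8d$. Also $\mathrm{Var}\,J\le\mathbb EJ$. By Chebyshev's inequality, $|J-\mathbb EJ|\le\frac23\mathbb EJ$ with probability at least $1/4$. On that event $d\le J<14d$, so
$$\kappa\ge\sqrt d\cdot\frac14\cdot\frac23\cdot\frac{\rho^{28d}}{28d}=\frac{\rho^{28d}}{168\sqrt d}.$$
If $d=1$, then $\pi_1=1$ and $\Pr[J=0]=(1+a^2)^{-N}\ge e^{-8}$. This gives $\kappa\ge e^{-8}\rho$. ∎

### B.2 Proof of Lemma 4.2

Let
$$F(u)=\langle h,\psi^{(u)}\rangle=\sum_S\hat h(S)\hat\psi(S)\chi_S(u),$$
and take $q=1+s/d\ge2$. By Fact A.1, Lemma 4.1 and $16s/n\le1$,
$$\|F\|_q^2\le2^{-16d}\sum_{|S|\ge d}(16s/n)^{|S|}\hat h(S)^2\le2^{-12d}(s/n)^d .$$
Markov's inequality for $|F|^q$ bounds the probability in question by $2^{-6dq}=2^{-6(d+s)}$. ∎

### B.3 Proof of Theorems 4.3 and 1.3

*Proof of Theorem 4.3.* Write each query as $q(x,y)=q_0(x)+yq_1(x)$, where $|q_1|\le1$. Then
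$$\mathbb E_{\mathcal D_u}[q]=\mathbb E[q_0]+\langle q_1,\psi^{(u)}\rangle .$$
Consider the oracle that answers $\mathbb E[q_0]$ whenever this is valid, and answers exactly otherwise.

Fix the random bits of the algorithm and run it with the answers $\mathbb E[q_0]$. This determines at most $2^s$ queries and an output $h$, none of which depends on $u$. Now draw $u\sim U_n$. By Lemma 4.2 and a union bound, all these answers are valid for $\mathcal D_u$ except with probability $1/64$. When they are valid, the actual run also outputs $h$.

Since $\psi^{(-u)}=-\psi^{(u)}$, the event $\langle h,\psi^{(u)}\rangle>0$ has probability at most $1/2$. The success probability over $u$ is thus at most $1/2+1/64$. Averaging over the random bits gives the required $u$. ∎

*Proof of Theorem 1.3.* Let $n'$ be the largest odd integer not exceeding $n$, and put $d=\max\{1,\lfloor10^{-5}D\rfloor\}$. Then $d\le s\le n'/16$. Take $\psi$ from Lemma 4.1 in dimension $n'$.

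We first check that $\kappa>2\varepsilon$. If $d=1$, then $\kappa\ge e^{-8}\rho>2\cdot10^{-4}\rho\geq 2\varepsilon$. Otherwise $d\le10^{-5}\Lambda$, and Lemma A.5 gives
$$\kappa\ge\frac{\rho^{28d}}{168\sqrt d}\ge\frac{1.8\,\rho^{\Lambda/4}}{\sqrt\Lambda}>2\varepsilon .$$

Run the learner on $\mathcal D_u$, appending an independent uniform coordinate if $n$ is even. The halfspace $\mathrm{Maj}_{n'}(u\odot x)$ has smoothed correlation $\kappa$ with the label. By (1), any hypothesis with excess error $\varepsilon$ has correlation at least $\kappa-2\varepsilon>0$. Averaging the queries and the hypothesis over the appended coordinate produces an algorithm in dimension $n'$ with the same guarantee.

By Theorem 4.3, the learner makes more than $2^s$ queries or uses a tolerance smaller than
$$(s/n')^{d/2}\le(2s/n)^{d/2}\le(s/n)^{d/4}\le(s/n)^{10^{-6}D}.\qquad∎$$

### B.4 Proof of Lemmas 4.4 and 4.5

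All norms in this subsection refer to $\nu$.

*Proof of Lemma 4.4.* Put $\lambda_i=\min\{|w_i|,\lambda\}$. We claim that
$$\sum_iv_i\lambda_i^2\ge d\lambda^2 .$$
Since $\lambda>0$, the head is a proper subset of $[n]$, so $\sum_{i\in H}v_i\ge d$. If $|w_i|\ge\lambda$ throughout $H$, the head alone contributes at least $d\lambda^2$. Otherwise every weight outside $H$ is smaller than $\lambda$ in absolute value, and those coordinates contribute exactly $d\lambda^2$.

For $w_i\neq0$, the two values of $w_ix_i$ are more than $\lambda_i$ apart. Hence
$$1-\mathcal L(w_ix_i,\lambda_i)=\min\{\nu_i(1),\nu_i(-1)\}\ge v_i/4 .$$
Fact A.4 gives $\mathcal L(\ell,\lambda)\lesssim d^{-1/2}$. Summing over the intervals $[k\lambda,(k+1)\lambda]$ for $k\in\mathbb Z$ proves the lemma. ∎

*Proof of Lemma 4.5.* Let $\Pi_j$ be the projection onto the span of the $\phi_S$ with $|S\setminus H|=j$. Write $\Pi_{\ge d}$ and $\Pi_{>d}$ for the corresponding sums. Put
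$$m_j=r^jc_j,\qquad\mathsf M=\sum_jm_j\Pi_j,\qquad g=\mathsf Mf .$$
The function $\mathsf N_rf-\mathsf Q_Hf$ is obtained from $g$ by applying resampling noise to the head. That operation is an $L^1$ contraction, so it suffices to bound $\|g\|_1$. If $\lambda=0$, then $f$ depends only on the head and $g=0$.

Assume $\lambda>0$. We will prove
$$\|g\|_2\lesssim r^dd^{-1/4}\qquad\text{and}\qquad\|\ell g\|_2\lesssim\lambda r^dd^{-1/4}.\tag{5}$$
These two bounds finish the proof, since Cauchy–Schwarz and Lemma 4.4 then give
$$\|g\|_1^2\le\mathbb E\big[(1+\ell^2/\lambda^2)g^2\big]\cdot\mathbb E\big[(1+\ell^2/\lambda^2)^{-1}\big]\lesssim r^{2d}/d .$$

By Fact A.3, every halfspace $f'$ satisfies
$$\|\Pi_{\ge d}f'\|_2\lesssim d^{-1/4}.\tag{6}$$
We have $m_j=0$ for $j\le d$, and $0\le m_j\le r^d$ for all $j$. This proves the first bound in (5). For the second, regard $\ell$ as a multiplication operator. Since $\ell f=|\ell|$,
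$$\ell g=\mathsf M|\ell|+(\ell\mathsf M-\mathsf M\ell)f.\tag{7}$$

*The first term of (7).* For each $i$,
$$\partial_i|\ell|=\frac{w_i}2\int_{-1}^1\mathrm{sign}(\ell-w_ix_i+tw_i)\,dt .$$
This is $w_i$ times an average of halfspaces. By (6), $\|\Pi_{\ge d}\,\partial_i|\ell|\|_2^2\lesssim w_i^2d^{-1/2}$. Parseval's identity now gives
$$d\,\big\|\Pi_{>d}|\ell|\big\|_2^2\le\sum_{j>d}j\,\big\|\Pi_j|\ell|\big\|_2^2=\sum_{i\notin H}v_i\big\|\Pi_{\ge d}\,\partial_i|\ell|\big\|_2^2\lesssim d\lambda^2\cdot d^{-1/2}.$$
Therefore $\|\mathsf M|\ell|\|_2\lesssim\lambda r^dd^{-1/4}$.

*The second term of (7).* Write $\ell=\ell_0+\sum_{i\notin H}a_i\phi_i$, where $\ell_0$ depends only on the head and $a_i=w_i\sqrt{v_i}$. Note that $\sum_{i\notin H}a_i^2=d\lambda^2$. Define
$$\mathsf A\phi_S=\sum_{i\notin H\cup S}a_i\phi_{S\cup\{i\}} .$$
Since $\phi_i^2-1$ is a multiple of $\phi_i$, multiplication by $\ell$ equals $\mathsf A+\mathsf A^*+\mathsf B$, where $\mathsf B$ commutes with every $\Pi_j$. Consequently,
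$$\ell\mathsf M-\mathsf M\ell=\sum_{j\ge d}(m_{j+1}-m_j)\big(\mathsf A^*\Pi_{j+1}-\mathsf A\Pi_j\big).\tag{8}$$
For any $F$, Cauchy–Schwarz gives
$$\|\mathsf A\Pi_jF\|_2^2=\sum_{|S\setminus H|=j+1}\Big(\sum_{i\in S\setminus H}a_i\hat F(S\setminus\{i\})\Big)^2\le(j+1)\,d\lambda^2\,\|\Pi_jF\|_2^2 .$$
Thus $\mathsf A\Pi_j$ and its adjoint $\mathsf A^*\Pi_{j+1}$ have norm at most $\lambda\sqrt{(j+1)d}$.

Next, for $j\ge d$,
$$|m_{j+1}-m_j|\le r^d(c_{j+1}-c_j)+(1-r)r^jc_j\le\frac{r^d}d\mathbf 1_{\{j<2d\}}+\frac{2r^d}j .$$
Here we used $c_j\le2(j-d)/j$ and $(1-r)kr^k\le1$ with $k=j-d$. It follows that
$$\sqrt{(j+1)d}\;|m_{j+1}-m_j|\le5r^d .$$
The functions $\mathsf A\Pi_jf$ are orthogonal for distinct $j$, and so are the functions $\mathsf A^*\Pi_{j+1}f$. By (8) and (6),
$$\|(\ell\mathsf M-\mathsf M\ell)f\|_2\le10\lambda r^d\|\Pi_{\ge d}f\|_2\lesssim\lambda r^dd^{-1/4}.$$
This proves (5). ∎

### B.5 Proof of Theorem 1.4

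*Bounding the degree.* Every term of $\mathsf Q_Hf$ has $|S\setminus H|<2d$. Under a biased measure the head may be large, so we truncate there too. For $A\subseteq H$, the iterated derivative $\partial_Af$ is bounded by $1$, and hence
$$\sum_{S\supseteq A}\hat f(S)^2=\|\partial_Af\|_{L^2(\nu)}^2\prod_{i\in A}v_i\le\prod_{i\in A}v_i .$$
Summing over all $A\subseteq H$ of size $k=11d$ gives
$$\sum_{|S\cap H|\ge k}\hat f(S)^2\le\frac{(2d)^k}{k!}\le2^{-k}.$$
Delete the terms with $|S\cap H|\ge k$ from $\mathsf Q_Hf$. This changes it by at most $r^d2^{-k/2}$ in $L^2(\nu)$. By Lemma 4.5, the resulting $p_0\in\mathcal P_{\le13d}$ satisfies
$$\|\mathsf N_rf-p_0\|_{L^1(\nu)}\lesssim r^d/\sqrt d.\tag{9}$$

*From resampling to bit flips.* If $\sigma=0$, substitute the values of any constant coordinates and apply (9) with $\nu=\mu$ and $r=1$.

Otherwise, let $\nu$ be the law of $X\odot Z$ for $X\sim\mu$, and let $r=\sqrt\rho$. Then $\sigma\le\nu_i(b)\le1-\sigma$ for $b=\pm1$. Since $r\ge2\rho/(1+\rho)$, we have $(1-r)(1-\sigma)\le\sigma$. All entries of the one-bit flip kernel $\mathsf K$ are at least $\sigma$, so
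$$\mathsf R_i(x,b)=\frac{\mathsf K(x,b)-(1-r)\nu_i(b)}r$$
is a Markov kernel. It sends $\mu_i$ to $\nu_i$, and following it by resampling with probability $1-r$ gives $\mathsf K$.

Thus $T_\rho=\mathsf R\mathsf N_r$, where $\mathsf R=\bigotimes_i\mathsf R_i$. The operator $\mathsf R$ is a contraction from $L^1(\nu)$ to $L^1(\mu)$. It acts coordinatewise, so it does not increase degree. By (9), $p=\mathsf Rp_0$ has the claimed error.

*The algorithm.* Take $d=\lceil C'\Lambda\rceil$ for a large absolute constant $C'$. By Lemma A.5, the approximation error is at most $\varepsilon$. By (1) and (2), regression with degree $k=\min\{13d,n\}$ has excess error $\varepsilon$. Finally,
$$\dim\mathcal P_{\le k}\le(en/k)^k\le(en/D)^{O(D)}.\qquad∎$$

### B.6 Proof of Theorem 1.5

In this subsection $\nu=U_n$ and $r=\rho$.

**Lemma B.1.** *For every halfspace $f$ and $\eta\in(0,1/2)$, there is a complex measure $\vartheta$ on $\mathbb R^n$ of total variation $O(\eta^{-5})$ such that*
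$$\Big\|f-\int e^{\mathrm i\omega\cdot x}\,d\vartheta(\omega)\Big\|_2\le\eta .$$

*Proof.* Let $K=\lceil C'\eta^{-4}\rceil$ for a large constant $C'$. Write $f=\mathrm{sign}(\ell)$ with $\ell=\ell_0+\ell_1$, where $\ell_0$ contains the threshold and the $\min\{K,n\}$ largest weights.

If $\ell_1\ne0$, rescale so that $\|\ell_1\|_2=1$. Otherwise, shift the threshold slightly and rescale so that $|\ell|\ge1$ everywhere. By Lemma 4.4 with $d=K$ and Chebyshev's inequality, the event
$$\mathcal E=\{|\ell|\ge K^{-1/2},\ |\ell_1|\le K-1\}$$
has probability $1-O(K^{-1/2})$.

We now reduce the size of the head weights. Consider affine functions $\ell'$ of the head variables that satisfy, at every point $x$,
$$\ell'(x)=\ell_0(x)\ \text{ if }|\ell_0(x)|\le K,\qquad \mathrm{sign}(\ell_0(x))\,\ell'(x)\ge K\ \text{ otherwise.}$$
They form a polyhedron containing $\ell_0$. Its constraint matrix has entries $\pm1$ and full column rank, so the polyhedron has a vertex $\ell'$. By Cramer's rule, the coefficients of $\ell'$ are at most $K\,(K+1)!$ in absolute value.

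Put $\tilde\ell=\ell'+\ell_1$. Then $\|\tilde\ell\|_2\le W:=(K+3)!$. On $\mathcal E$, we have $\mathrm{sign}(\tilde\ell)=f$ and $|\tilde\ell|\ge K^{-1/2}$. Define
$$G(y)=\frac2\pi\int_{1/(KW)}^K\frac{\sin\xi y}\xi\,d\xi .$$
The usual estimate for the sine integral gives
$$|G(y)-\mathrm{sign}(y)|\lesssim\min\Big\{1,\frac1{K|y|}\Big\}+\frac{|y|}{KW}.$$
Hence $\|f-G(\tilde\ell)\|_2\lesssim K^{-1/4}$, which is at most $\eta$ for large $C'$. Writing each sine as two exponentials represents $G(\tilde\ell)$ by a measure of total variation at most $\log(K^2W)=O(K\log K)$. ∎

**Definition B.2.** Fix integers $d\ge1$, $k=3d$ and $R$ with $k\le R\le n$. Let $e_j$ be the $j$-th elementary symmetric polynomial. The set $\mathcal A$ of *atoms* consists of the nonzero functions
$$\chi_A(x)\,e_j(z\odot x),\qquad|A|\le k,\quad0\le j\le k,\quad z\in\mathbb Z^n,\quad\|z\|_1\le R,$$
each normalized to have $L^2$ norm one. Let $\|F\|_{\mathcal A}$ be the least value of $\sum_\alpha|\beta_\alpha|$ over representations $F=\sum_{\alpha\in\mathcal A}\beta_\alpha\alpha$ with complex coefficients.

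Counting the choices of $A$, $j$ and $z$ gives
$$|\mathcal A|\le(en/k)^k\,(k+1)\binom{2n+R}R\le(3en/R)^{3R}.\tag{10}$$

**Lemma B.3.** *For $t\in\mathbb R^n$, $|A|\le k$ and $j\le k$,*
$$\|\chi_A\,e_j(t\odot x)\|_{\mathcal A}\le\frac{\big(e\sqrt{2n/R}\,\|t\|_2\big)^j}{\sqrt{j!}} .$$

*Proof.* The case $t=0$ is trivial. Otherwise put $p_i=|t_i|/\|t\|_1$. Let $(\zeta_i)$ be multinomial with $R$ trials and probabilities $(p_i)$, and set $z_i=\mathrm{sign}(t_i)\zeta_i$. In falling-factorial notation,
$$\mathbb E\prod_i\zeta_i^{\underline{k_i}}=R^{\underline{\sum_i k_i}}\prod_ip_i^{k_i}.$$
Together with $\zeta^2=\zeta^{\underline2}+\zeta$, this yields
$$e_j(t\odot x)=\frac{\|t\|_1^j}{R^{\underline j}}\,\mathbb E_z\,e_j(z\odot x),\qquad\mathbb E_z\|e_j(z\odot x)\|_2^2\le\frac{(R+R^2\|p\|_2^2)^j}{j!}.$$
Multiply the first identity by $\chi_A$ and use $R^{\underline j}\ge(R/e)^j$. The norm in question is then at most
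$$e^j\big(\|t\|_1^2/R+\|t\|_2^2\big)^{j/2}\big/\sqrt{j!}.$$
The claim follows from $\|t\|_1^2\le n\|t\|_2^2$ and $R\le n$. ∎

**Lemma B.4.** *If $|H|\le d$, then $\|\mathsf Q_He^{\mathrm i\omega\cdot x}\|_{\mathcal A}\le(60\sqrt{n/R})^k$ for every $\omega\in\mathbb R^n$.*

*Proof.* Let $B=H\cup\{i:|\sin\omega_i|>|\cos\omega_i|\}$. Put $t_i=\tan\omega_i$ for $i\notin B$ and $t_i=0$ for $i\in B$. For $A\subseteq B$, set
$$\beta_A=\prod_{i\in A}\sin\omega_i\prod_{i\in B\setminus A}\cos\omega_i,\qquad\gamma=\prod_{i\notin B}\cos\omega_i .$$
Expanding the wave as a product gives
$$e^{\mathrm i\omega\cdot x}=\gamma\sum_{A\subseteq B}\sum_{j\ge0}\mathrm i^{|A|+j}\beta_A\,\chi_A\,e_j(t\odot x).$$
Since $H\subseteq B$, the operator $\mathsf Q_H$ multiplies each summand by a number in $[0,1]$. That number is zero unless $|A|+j\le k$.

The quantity $|\cos\omega_i|+\frac14|\sin\omega_i|$ is at most $1$ on $B\setminus H$ and at most $5/4$ on $H$. Therefore
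$$\sum_{|A|\le k}|\beta_A|\le4^k\prod_{i\in B}\big(|\cos\omega_i|+\tfrac14|\sin\omega_i|\big)\le5^k .$$
As $|t_i|\le1$, we have $\gamma^2=\prod_i(1+t_i^2)^{-1}\le2^{-\|t\|_2^2}$. Also $y^j/j!\le2^je^{y/2}\le2^{j+y}$ for $y\ge0$. Hence $|\gamma|\,\|t\|_2^j/\sqrt{j!}\le2^{j/2}$. By Lemma B.3, the norm is at most
$$5^k\sum_{j\le k}\big(2e\sqrt{n/R}\big)^j\le\big(60\sqrt{n/R}\big)^k.\qquad∎$$

*Proof of Theorem 1.5.* The assumption on $s$ implies $D=\Lambda\le n/C$. Since $\rho\ge0.002$, Lemma A.5 gives $\varepsilon\ge2^{-O(D)}$.

*Parameters.* By Lemmas 4.5 and A.5, we can choose $d=\Theta(D)$ so that every halfspace $f$, with its own head $H$, satisfies
$$\|T_\rho f-\mathsf Q_Hf\|_1\le\varepsilon/8 .$$
Put $k=3d$, and let $R\le n$ be the largest integer with $(3en/R)^{3R}\le2^s$. For large $C$, we have $k\le R<n$. By maximality,
$$s<3(R+1)\log_2\frac{3en}{R+1}\lesssim\sqrt{Rn},$$
so $n/R\le(n/s)^{O(1)}$.

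The operator $\mathsf Q_H$ is an $L^2$ contraction. Lemma B.1 with $\eta=\varepsilon/8$ and Lemma B.4 therefore give, for every halfspace $f$, a function $F_f$ with
$$\|T_\rho f-F_f\|_1\le\varepsilon/4,\qquad\|F_f\|_{\mathcal A}\le V:=O(\varepsilon^{-5})\big(60\sqrt{n/R}\big)^k .$$
Set $\tau=(\varepsilon/(8V))^2$. Then $\tau\ge(s/n)^{O(D)}$, with an implied constant independent of $C$.

*Queries.* For each atom $\alpha$, let $q_\alpha$ be $\sqrt\tau\,\alpha$ clipped to $[-1,1]$. Query $y\,q_\alpha(x)$ with tolerance $\tau$. By (10), there are at most $2^s$ queries.

Let $\mathcal G$ be the set of functions $g:\{\pm1\}^n\to[-1,1]$ for which every $\langle g,q_\alpha\rangle$ is within $\tau$ of the corresponding answer. This set is compact and convex, and it contains $g^*(x)=\mathbb E[Y\mid X=x]$.

For $g\in\mathcal G$, we have $|g-g^*|\le2$ and $|\langle g-g^*,q_\alpha\rangle|\le2\tau$. Since $|\sqrt\tau\alpha-q_\alpha|\le\tau\alpha^2$ pointwise, it follows that $|\langle g-g^*,\alpha\rangle|\le4\sqrt\tau$. Thus every halfspace $f$ satisfies
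$$|\langle g-g^*,T_\rho f\rangle|\le\varepsilon/2+4\sqrt\tau\,V=\varepsilon.\tag{11}$$

*Output.* Choose $h_0:\{\pm1\}^n\to[-1,1]$ to maximize $\min_{g\in\mathcal G}\langle h_0,g\rangle$. By the minimax theorem and (11),
$$\langle h_0,g^*\rangle\ge\min_{g\in\mathcal G}\|g\|_1\ge\max_f\langle T_\rho f,g^*\rangle-\varepsilon .$$
Round the values of $h_0$ independently to signs $h(x)$ with mean $h_0(x)$. The variance of $\langle h,g^*\rangle$ is at most $2^{-n}$. Rounding therefore loses more than $\varepsilon$ with probability at most $2^{-n}/\varepsilon^2$, which is below $1/3$ for large $C$. Outside that event, (1) gives $\mathrm{err}(h)\le\mathrm{opt}_\sigma+\varepsilon$. ∎

### B.7 Proof of Remark 1.6

We combine Lemma 4.4 with the Taylor expansion of a band-limited approximation to the sign function, in the manner of [DKN10].

**Proposition B.5.** *Let $d\ge1$, and let $X\in\{\pm1\}^n$ be such that any $3d$ or fewer of its coordinates are jointly uniform. Then every halfspace $f$ satisfies $|\mathbb Ef(X)-\mathbb E_{U_n}f|\lesssim d^{-1/2}$.*

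*Proof.* Take $H$ and $\lambda$ as in Section 4.3, with $\nu=U_n$. Write $\ell=\ell_0+\ell_1$, where $\ell_1=\sum_{i\notin H}w_ix_i$. If $\lambda=0$, then $f$ depends on at most $d$ coordinates and there is nothing to prove.

Beurling's function $B$ is entire of exponential type $2\pi$. On the real line it satisfies
$$0\le B(y)-\mathrm{sign}(y)\le2\Big(\frac{\sin\pi y}{\pi y}\Big)^2;$$
see [Vaa85]. Put $G(y)=B(y/(8\pi))$. Then $G$ has type $1/4$ and $|G|\le3$ on $\mathbb R$, so Bernstein's inequality gives $|G^{(2d)}|\le3\cdot4^{-2d}$.

Expand $G(\ell/\lambda)$ around $\ell_0/\lambda$ to order $2d-1$, and add the remainder bound
$$E=\frac3{(2d)!}\Big(\frac{\ell_1}{4\lambda}\Big)^{2d}.$$
The result is a polynomial $p$ of degree at most $3d$ on the cube, with $f\le p\le G(\ell/\lambda)+2E$. The even moments of $\ell_1$ are at most those of a Gaussian with variance $d\lambda^2$, so
$$\mathbb E_{U_n}E\le\frac{3d^d}{32^d\,d!}\le3(e/32)^d .$$
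Together with Lemma 4.4, this gives $\mathbb E_{U_n}[p-f]\lesssim d^{-1/2}$. Hence
$$\mathbb Ef(X)\le\mathbb Ep(X)=\mathbb E_{U_n}p\le\mathbb E_{U_n}f+O(d^{-1/2}).$$
The function $-f$ is also a halfspace on the cube, which gives the reverse inequality. ∎
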